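# A Short Analysis of PARMA Without VC-Dimension, with a Corrected Aggregation Step

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PARMA, an algorithm by Riondato, DeBrabant, Fonseca, and Upfal, approximates the Frequent Itemsets of a dataset by mining several random samples and letting them vote. Its analysis rests on the optimal sampling theorem for classes of bounded VC-dimension, used with an experimentally estimated constant. We replace this machinery with one double count and the inequalities of Chebyshev and Hoeffding. The number of samples, their size, and the voting threshold are unchanged. The proof uses PARMA's design requirement that the per-sample error parameter $\phi$ exceed the overall error probability $\delta$, and an additional calculation weakens this to $\delta\le 1/2$.

The published guarantee needs one correction. We show that, for very small $\delta$, the frequency estimate of an infrequent itemset in the output can be too inaccurate and its confidence interval too wide. We prove the rest of the guarantee for the unmodified algorithm, and all of it once the entries with overly wide intervals are discarded.

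**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications, data mining

**General Terms:** Algorithms, Theory

**Keywords:** Frequent Itemsets, Sampling, MapReduce, Tail Bounds

## 1. INTRODUCTION

Sampling makes the cost of mining Frequent Itemsets independent of the number of transactions. The frequency of a single itemset is easy to estimate from a sample. The difficulty is to control all itemsets at once, without paying for the number of items or of transactions.

PARMA [10] draws $N$ samples and outputs the itemsets that look frequent in at least $R$ of them. Its main theorem [10, Lemma 3] states that the output is an $\varepsilon$-approximation of the Frequent Itemsets with probability at least $1-\delta$. The proof asks for $R$ samples that are each accurate for *every* itemset, and obtains them from VC theory.

Voting needs less. It is enough that every itemset has $R$ accurate samples, which may differ from one itemset to the next. If one sample is inaccurate for an itemset with probability $q$, then the probability that the vote on that itemset fails carries a factor $q^4$. We bound three of the four factors with Hoeffding's inequality. We bound the fourth with Chebyshev's inequality, which makes it proportional to the frequency of the itemset. A double count bounds the sum of the frequencies, so a plain union bound completes the proof.

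Our contributions are the following.

1. We give an elementary proof of PARMA's guarantee for Frequent Itemsets, with its exact constants and under its requirement $\phi>\delta$, after adding a one-line filter to the output (Section 4.3). The error probability improves from $\delta$ to $\delta^2/\phi$.
2. We show that the guarantee for the filtered output, with error probability $\delta$, holds without that requirement whenever $\delta\le1/2$ (Section 4.4).
3. We show that some correction is unavoidable, because the theorem as literally stated in [10] is false for very small $\delta$ (Section 4.5).

Section 4.3 contains the whole proof of the main theorem and does not depend on the sections after it.

## 2. PREVIOUS WORK

Toivonen [13] analyzed a single sample with a Chernoff bound and a union bound, which gives a sample size linear in the number of items. Chakaravarthy et al. [1] replaced the number of items with the maximum transaction length $\Delta$, at the price of a dependence on the frequency threshold. The idea of counting itemsets through the at most $2^\Delta$ subsets of each transaction comes from their work.

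Riondato and Upfal [11] bounded the VC-dimension of a dataset by the parameter $d$ defined below, which tolerates a few long transactions. Our distinction between short and long transactions follows theirs. They then applied the optimal sampling theorem for VC classes [12, 6], and the resulting single-sample bound is the basis of the analysis in [10]. The simplest proof of that sampling theorem known to us, by Csikós and Mustafa [3], still needs a packing lemma and chaining. Moreover, PARMA's sample size corresponds to the value $1/2$ for the constant in the theorem, for which [11] relies on experiments by Löffler and Phillips [7]. We neither use nor prove the single-sample bound. We know of no earlier analysis of PARMA that avoids it.

Two general ideas in our proof are also known. Bounding the number of bad blocks for each function, and only then taking a union bound, is standard for median-of-means estimators; see Lugosi and Mendelson [8]. Union bounds that exploit the small variance of rare events appear, for example, in [2, 5]. Our contribution is to combine these ideas so that they give PARMA's exact parameters.

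## 3. DEFINITIONS

A *dataset* $\mathcal D$ is a finite nonempty collection of *transactions*, which are subsets of a finite set $\mathcal I$ of items. Repeated transactions count as different members of $\mathcal D$. For an *itemset* $A\subseteq\mathcal I$, the *support set* $T_{\mathcal D}(A)$ consists of the transactions containing $A$, and the *frequency* of $A$ is $f_{\mathcal D}(A)=|T_{\mathcal D}(A)|/|\mathcal D|$. Given $\theta\in(0,1]$, we call $A$ *frequent* if $f_{\mathcal D}(A)\ge\theta$.

Let $d$ be the largest integer such that at least $d$ transactions have at least $d$ items each. Logarithms are natural, and $\varepsilon,\delta\in(0,1)$.

**Definition 1** ([10]). A collection of triplets $(A,f_A,\mathcal K_A)$, where $\mathcal K_A\subseteq[0,1]$ is an interval, is an *$\varepsilon$-approximation* of the Frequent Itemsets if:

1. every frequent itemset appears in it;
2. no itemset with $f_{\mathcal D}(A)<\theta-\varepsilon$ appears in it;
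3. each triplet satisfies (a) $|f_A-f_{\mathcal D}(A)|\le\varepsilon$, (b) $f_A,f_{\mathcal D}(A)\in\mathcal K_A$, and (c) $|\mathcal K_A|\le2\varepsilon$.

Besides Chebyshev's inequality, the analysis uses only the classical tail bounds for one binomial variable (see also [9, Chap. 4]).

**Lemma 1** ([4, Thm. 1]). *Let $B$ be binomial with parameters $n$ and $q$. For $t>0$, we have $\Pr(|B/n-q|\ge t)\le2e^{-2nt^2}$. For $0<q\le\alpha<1$, we have*

$$\Pr(B\ge\alpha n)\le\exp\left(-n\int_q^\alpha\frac{\alpha-y}{y(1-y)}\,dy\right).$$

The integral equals the usual relative entropy $\alpha\log\frac\alpha q+(1-\alpha)\log\frac{1-\alpha}{1-q}$.

## 4. ALGORITHM

We first recall PARMA from [10], omitting its MapReduce implementation, and then analyze it.

### 4.1 Design

The algorithm chooses a number of samples $N$ and a parameter $\phi\in(0,1)$. Write

$$L=\log\frac1\delta,\qquad x=\sqrt{2N(1-\phi)L}.$$

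The sample size and the voting threshold are

$$w=\left\lceil\frac2{\varepsilon^2}\left(d+\log\frac1\phi\right)\right\rceil,\qquad R=N(1-\phi)-x.$$

The pair $(N,\phi)$ minimizes $N(d+\log(1/\phi))$ subject to three constraints. Two of them concern resources: $N\le p$, the number of processors, and $w\le m$, the memory of a processor. The third is

$$R\ge N/2+1,\qquad\text{or equivalently}\qquad N(1-2\phi)\ge2(x+1).\tag{1}$$

Our analysis uses neither optimality nor the resource constraints. From (1) we get $\phi<1/2$ and $R>N-R+1$. Substituting (1) into the definition of $x$ gives

$$x>\frac{x^2}{x+1}\ge4L\,\frac{1-\phi}{1-2\phi}.\tag{2}$$

The design of PARMA also requires $\phi>\delta$ [10, Sect. 4.1, requirement 2]. This reflects its purpose: several samples are used when a single sample with error parameter $\delta$ does not fit in memory.

### 4.2 Description

**Stage 1: Sampling and Local Mining.** Draw samples $\mathcal S_1,\dots,\mathcal S_N$ of $w$ transactions each. All draws are uniform, independent, and with replacement. Sample $\mathcal S_i$ *reports* the value $f_{\mathcal S_i}(A)$ for each itemset $A$ with $f_{\mathcal S_i}(A)\ge\theta-\varepsilon/2$.

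**Stage 2: Aggregation.** For each $A$ with at least $R$ reports, find a shortest interval $[a_A,b_A]$ containing at least $N-R+1$ of them, counted with multiplicity. Output $(A,\tilde f(A),\mathcal K_A)$, where

$$\tilde f(A)=\frac{a_A+b_A}2,\qquad\mathcal K_A=\left[a_A-\frac\varepsilon2,\;b_A+\frac\varepsilon2\right]\cap[0,1].$$

**The correction.** The *filtered output* keeps only the triplets with $b_A-a_A\le\varepsilon$. The test needs no further samples or communication.

The proof in [10] argues that every triplet passes this test. That argument treats the values $f_{\mathcal S_i}(A)$ of all accurate samples as available, although only the reported ones are. We therefore also consider the *all-values variant*, which selects the same itemsets, chooses $[a_A,b_A]$ using all $N$ values, and applies no filter.

### 4.3 Analysis

**Theorem 1.** *Let $(N,\phi)$ satisfy (1) and $\phi>\delta$. With probability at least $1-\delta^2/\phi>1-\delta$, both of the following hold.*

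*(i) The unmodified output of PARMA satisfies Properties 1, 2, and 3(b). It satisfies 3(a) and 3(c) for all frequent itemsets.*

*(ii) The filtered output is an $\varepsilon$-approximation of the Frequent Itemsets, and so is the output of the all-values variant.*

Call $\mathcal S_i$ *accurate* for $A$ if $|f_{\mathcal S_i}(A)-f_{\mathcal D}(A)|\le\varepsilon/2$. Let $\mathcal G$ be the event that every itemset has at least $R$ accurate samples.

Accuracy depends on $A$ only through $T_{\mathcal D}(A)$, and it is automatic when $A$ or $T_{\mathcal D}(A)$ is empty. It therefore suffices to consider the family $\mathcal T$ of distinct nonempty support sets of nonempty itemsets. If $d=0$, this family is empty and $\mathcal G$ is certain, so we assume $d\ge1$ when bounding its probability.

**Lemma 2.** $\sum_{T\in\mathcal T}|T|\le(d+1)(2^d-1)|\mathcal D|$.

*Proof.* Call a transaction *long* if it has more than $d$ items, and *short* otherwise. By the maximality of $d$, at most $d$ transactions are long.

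Let each $T\in\mathcal T$ place a token on each of its short members or, if it has none, on each of its members. Then $T$ places at least $|T|/(d+1)$ tokens.

A short transaction receives tokens only from the support sets of its nonempty subsets. A long transaction receives tokens only from nonempty sets of long transactions. In both cases it receives at most $2^d-1$ tokens. □

**Lemma 3.** *If (1) holds and $\phi>\delta$, then $\Pr(\mathcal G\text{ fails})\le\delta^2/\phi$.*

*Proof.* Let $q_T$ be the probability that a given sample is inaccurate for the itemsets with support set $T$. The first bound of Lemma 1 gives

$$q_T\le2e^{-w\varepsilon^2/2}\le2e^{-d}\phi<\phi.\tag{3}$$

The sample frequency has variance at most $|T|/(w|\mathcal D|)$. By Chebyshev's inequality and Lemma 2,

$$\sum_{T\in\mathcal T}q_T\le\frac4{w\varepsilon^2}\sum_{T\in\mathcal T}\frac{|T|}{|\mathcal D|}\le\frac{2(d+1)(2^d-1)}{d+\log(1/\phi)}\le\frac52(2^d-1).\tag{4}$$

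The last step uses $\phi<1/2$ and $d+\log2\ge\frac45(d+1)$.

The number $B_T$ of samples that are inaccurate for $T$ is binomial with parameters $N$ and $q_T$. We apply the second bound of Lemma 1 with $\alpha=(N-R)/N=\phi+x/N$, and split the integral at $\phi$. On $[q_T,\phi]$ the integrand is at least $x/(Ny)$, so

$$\Pr(B_T\ge N-R)\le\left(\frac{q_T}\phi\right)^xe^{-J},\qquad\text{where}\quad J=N\int_\phi^\alpha\frac{\alpha-y}{y(1-y)}\,dy.$$

This also holds, trivially, when $q_T=0$. Provided that $x\ge1$, the union bound and (3) give

$$\Pr(\mathcal G\text{ fails})\le\frac{e^{-J}}\phi\cdot\left[(2e^{-d})^{x-1}\sum_{T\in\mathcal T}q_T\right].\tag{5}$$

Since $y(1-y)\le1/4$, we have $J\ge2x^2/N=4(1-\phi)L\ge2L$. Hence $e^{-J}\le\delta^2$.

Since $\phi>\delta$, we have $L>\log(1/\phi)\ge1-\phi$, and (2) gives $x>4(1-\phi)^2/(1-2\phi)\ge4$. By (4), the bracket in (5) is at most $20(2^d-1)e^{-3d}$. This is less than $1$, because $20<e^3$ and $2^d-1\le3^{d-1}$. □

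*Proof of Theorem 1.* We show that $\mathcal G$ implies (i) and (ii), following the deterministic part of the argument in [10]. On $\mathcal G$, each itemset has at most $N-R$ inaccurate samples.

Let $A$ be in the output. It has at least $R>N-R$ reports, so one of them is accurate. Thus $f_{\mathcal D}(A)\ge\theta-\varepsilon$, which is Property 2. The interval $[a_A,b_A]$ also contains more than $N-R$ values, and hence an accurate one, which gives 3(b). If $b_A-a_A\le\varepsilon$, then all of $\mathcal K_A$ lies within $\varepsilon$ of $\tilde f(A)$, which gives 3(a) and 3(c).

The accurate values of any itemset number at least $R>N-R+1$, and they lie in an interval of length $\varepsilon$. Hence $b_A-a_A\le\varepsilon$ whenever all of them are available in Stage 2. In the all-values variant they always are. If $A$ is frequent, they are all reported, so $A$ is output and passes the filter. This gives Property 1 and the remaining claims. □

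### 4.4 Dropping the Requirement $\phi>\delta$

Together with (1), the requirement $\phi>\delta$ forces $\delta<1/2$. Since the requirement is not listed among the constraints of the optimization problem in [10], we show that this consequence of it is enough. We do not treat $\delta>1/2$.

**Theorem 2.** *If $(N,\phi)$ satisfies (1) and $\delta\le1/2$, then conclusions (i) and (ii) of Theorem 1 hold with probability at least $1-\delta$.*

*Proof.* Put $\ell=\log2$, so that $L\ge\ell$. By (2), $x^2/(x+1)\ge4\ell$, and therefore $x>7/2$. Inequality (5) was derived without using $\phi>\delta$, so it applies. It suffices to show that its bracket is at most $1$ and that $J\ge L+\log(1/\phi)$.

If $\phi\ge1/3$, then (2) gives $x>8\ell>4$, and the bracket is bounded as before. If $\phi<1/3$, then $\log(1/\phi)>1$, and (4) gives $\sum_Tq_T\le2(2^d-1)$. The bracket is then at most $2\cdot3^{d-1}(2e^{-d})^{5/2}\le2(2/e)^{5/2}<1$.

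To bound $J$, write $\frac1{y(1-y)}=\frac1{1-y}+\frac1y$, and let $M=N\alpha=N-R$. The first term contributes at least $x^2/(2N(1-\phi))=L$ to $J$. The second contributes exactly $M\log(\alpha/\phi)-x$. It remains to prove that

$$(M-1)\log(\alpha/\phi)-x\ge\log(1/\alpha).$$

We have $R>M>x>1$ and $\alpha/\phi=M/(M-x)$. Using $\log s\ge2(s-1)/(s+1)$ for $s\ge1$, we obtain

$$(M-1)\log\frac\alpha\phi-x\;\ge\;\frac{x^2-2x}{2M-x}\;\ge\;\ell\,\frac{2R-x}{2M-x}\;\ge\;\ell\,\frac RM\;\ge\;\log\left(1+\frac RM\right)=\log\frac1\alpha.$$

The second step uses $x^2=2L(R+x)\ge2\ell(R+x)$ and $3\ell>2$. The third uses $R>M$, and the fourth uses $2^s\ge1+s$ for $s\ge1$. □

### 4.5 Why a Correction Is Needed

An itemset with frequency near $\theta-\varepsilon/2$ may receive barely $R$ reports. Its interval must then cover almost all of them, including outliers.

**Proposition 1.** *Let $\varepsilon=1/10$, $\theta=1/2$, and $m=1000$. Let PARMA choose $(N,\phi)$ optimally, with enough processors for its constraints to be feasible. For every sufficiently small $\delta$ there is a dataset for which $\phi>\delta$ and the unmodified output violates Properties 3(a) and 3(c) with probability tending to $1$ as $\delta\to0$.*

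*Proof.* In our datasets, a fraction $f\in(0,1)$ of the transactions equal $A=\{1\}$ and the others equal $\{2\}$. Thus $d=1$, and the parameters of PARMA do not depend on $f$.

The memory constraint reads $\phi\ge e^{-4}$, so $\phi>\delta$ for small $\delta$. We also have $200\le w\le1000$. At the optimum $R=N/2+1$, since otherwise a slightly larger $\phi$ would be feasible and better. By (1) and (2), $N>2x>8L$, so $N\to\infty$ as $\delta\to0$.

We choose one $f$ for each of the finitely many values of $w$. Let $v$ be the least multiple of $1/w$ that is at least $0.45$, so that $v<0.46$. Let $Y=f_{\mathcal S_1}(A)$. The probability $\Pr(Y\ge v)$ of a report is continuous and strictly increasing in $f$. It vanishes at $f=0$, and by symmetry it is at least $1/2$ at $f=1/2$. It therefore equals $1/2$ at some $f_0\in(0,1/2]$.

At $f_0$, both $Y=v$ and $Y=1$ have positive probability. Hence a rational $f\in(f_0,0.6)$ close enough to $f_0$ satisfies

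$$\Pr(Y\ge v)>\tfrac12,\qquad\Pr(Y>v)<\tfrac12,\qquad\Pr(v\le Y<1)<\tfrac12.$$

By the law of large numbers, the following all hold with probability tending to $1$: the itemset $A$ has at least $N/2+1$ reports, fewer than $N/2$ reports exceed $v$, and fewer than $N/2$ reports are below $1$. In that case $A$ is output, and any interval containing at least $N-R+1=N/2$ reports contains both $v$ and $1$. So $[a_A,b_A]=[v,1]$, which gives $|\mathcal K_A|>0.54>2\varepsilon$ and $\tilde f(A)-f>0.725-0.6>\varepsilon$. □

The example is asymptotic in $\delta$ and does not conflict with the experiments in [10].

## 5. CONCLUSIONS

PARMA's guarantee for Frequent Itemsets follows from a double count and two classical tail inequalities, provided that the union bound is taken after the vote. The proof covers the original sample size and threshold whenever $\phi>\delta$ or, more generally, $\delta\le1/2$, and it relies on no experimentally estimated constant. In this range, the only claims of the published theorem that we do not prove for the unmodified algorithm are Properties 3(a) and 3(c) for infrequent itemsets. These can fail, and a one-line filter restores them. We have not addressed the variants for top-$K$ itemsets and association rules that are outlined in [10].
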